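# Two One-Bit Layers Replace One Full-Precision Layer: Exact Recovery with Binary Unrolled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much depth does an unrolled network need to make up for one-bit weights? We show that a factor of two is enough for sparse recovery. For an arbitrary sensing matrix, two consecutive layers with weights in $\{-\lambda,\lambda\}$ reproduce any bounded real-weight layer on sparse vectors. The width is unchanged, the whole network uses one scale $\lambda$, and the error is of optimal order. Consequently, for every matrix with the restricted isometry property, a network alternating between two sign matrices converges linearly to every sufficiently sparse signal. There is no error floor, and $O(s\log(en/s))$ measurements suffice for sparsity $s$. One binary layer per iteration cannot achieve this. We extend the result to low-rank and other priors. We also construct a slower one-bit network whose weights do not depend on the sensing matrix and which recovers all $s$-sparse signals whenever $\ell_1$ minimization does.

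## 1 Introduction

Algorithm unrolling turns each iteration of a solver into a layer with its own weights. Its standard example is the learned iterative shrinkage-thresholding algorithm (LISTA) [2]. With real weights, such networks converge linearly under coherence or restricted isometry assumptions [3, 4].

Eamaz, Yeganegi and Soltanalian [1] proposed restricting all weights to $\pm\lambda$, with a single global scale. In their experiments, twenty one-bit layers outperform five full-precision layers. Their convergence analysis assumes a support common to all signals and imposes a spectral condition on each layer. They show that sign matrices can meet this condition when the state is damped by a factor $\delta<1$, but the error bound then has a term that does not vanish with depth. For $\delta=1$ they give numerical evidence and, for hard thresholding, a diagonal construction that uses zero weights. This leaves open whether one-bit networks recover what real networks recover, and at what cost in depth.

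Related work treats other models. Ou, Schenkel and Bölcskei [5] trade precision for depth in ReLU networks with unrestricted wiring. Soltanalian [6] shows that $D$ small low-bit residual steps approximate averaged dynamics at rate $O(1/D)$. Boža and Macko [7] heuristically factor a weight matrix into two sign matrices and real scaling vectors. Gürel et al. [8] analyze low-precision hard thresholding, assuming that the quantized matrix is itself a restricted isometry. Discrepancy theory has been applied to the quantization of feedforward networks in [9, 10].

### 1.1 Motivations and Contributions

Two consecutive layers of an unrolled network interact through the sensing matrix, producing a term that is bilinear in their weights. We make this term carry the entire real layer, while the terms linear in the weights contribute only noise. This gives the following results.

**1) Two one-bit layers simulate one real layer.** Any $K$ bounded real layers can be simulated on sparse vectors by $2K$ one-bit layers built from $K+1$ sign matrices (Theorem 1). The sensing matrix need not be random, incoherent or well conditioned.

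**2) Exact recovery from an optimal number of measurements.** If a bounded real layer contracts on sparse vectors, then a pair of one-bit layers achieves nearly the same rate, at a sparsity level smaller by a constant factor (Theorem 2). This covers every restricted isometry matrix. Theorem 3 extends the result to general priors.

**3) Lower bounds.** The simulation error is optimal up to a constant (Proposition 2). On some restricted isometry matrices, a single one-bit layer makes almost no progress, and every successful one-bit network must have a fully dense iterate (Proposition 1).

**4) One network for all sensing matrices.** A fixed periodic sign pattern gives linear convergence for every matrix with the null space property, at polynomial depth (Theorem 4).

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for coordinate vectors and $\circ$ for the entrywise product. The set $\Sigma_r$ consists of the $r$-sparse vectors in the unit ball of $\mathbb R^n$. For a vector or matrix $X$ with $n$ rows and an $n\times n$ matrix $Y$, put
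$$\|X\|_{(r)}=\sup_{u\in\Sigma_r}\|X^\top u\|,\qquad \|Y\|_{(r,r)}=\sup_{u,v\in\Sigma_r}u^\top Yv .$$
A sign matrix is an element of $\{-1,1\}^{n\times m}$. Throughout, $\Lambda\ge1$ is a normalization parameter. Unless stated otherwise, the positive constants $c,C$ depend only on $\Lambda$.

## 2 Algorithm Unrolling

Let $A\in\mathbb R^{m\times n}$ be nonzero and let $y=Ax^*+\nu$. The noise $\nu$ is zero unless mentioned. We study the network
$$x_k=\mathcal H_{\theta_k}\big(x_{k-1}+W_k(y-Ax_{k-1})\big),\qquad x_0=0. \tag{1}$$
The activation acts entrywise and is either soft thresholding, $\operatorname{sign}(z)(|z|-\theta)_+$, or hard thresholding, $z\mathbf 1_{|z|>\theta}$. Both are the identity at $\theta=0$.

The network is *one-bit* if $W_k\in\{-\lambda,\lambda\}^{n\times m}$ for all $k$, with the same $\lambda$. This is the undamped model of [1], with the weights transposed.

A single one-bit layer can be very weak.

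**Proposition 1.** *Suppose that $Ae_1=e_1$ and $x^*=e_1$. In any one-bit network, the first nonzero iterate has $n$ nonzero entries and error at least $\sqrt{1-1/n}$.*

*Proof.* If $x_{k-1}=0$, the argument of the activation is $W_ke_1$, whose entries have equal magnitude. Hence $x_k=tb$ for a scalar $t$ and some $b\in\{-1,1\}^n$. Finally, $\min_t\|tb-e_1\|^2=1-1/n$. ∎

Any matrix with unit columns can be brought to this form by multiplying it on the left by an orthogonal matrix. That preserves $A^\top A$, and therefore the coherence and all restricted isometry constants. So no assumption on these quantities can support a one-bit analysis that keeps every iterate inside the true support, as the proofs in [1, 3] do.

Now take two layers with weights $-\lambda B_0$ and $\lambda B$, and set the first threshold to zero. Together they act exactly as one layer of (1) with the *effective weight*
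$$\widehat U=\lambda(B-B_0)+\lambda^2BAB_0. \tag{2}$$
For example, let $A=I$, let $B=B_0$ be a symmetric Hadamard matrix, and let $\lambda=n^{-1/2}$. Then $\widehat U=I$, so two layers recover every signal exactly, although Proposition 1 applies to this $A$.

## 3 One-Bit Unrolling: Two Layers for One

The accuracy of the simulation depends on $A$ through one number.

**Definition 1.** The *effective number of measurements* of a matrix $A$ with singular values $\sigma_j$ is
$$d=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.$$
For $p\geq 1$ we put $\varepsilon(p)=\sqrt{p/d}+p/d$.

Always $d\le m$. If $AA^\top\succeq I$, as for a tight frame with unit columns, then $d\ge m/2$.

**Theorem 1.** *Let $1\le r\le n$ and $U_1,\dots,U_K\in\mathbb R^{n\times m}$. Suppose that $\|A^\top\|_{(r)}\le\Lambda$ and $\|U_k\|_{(r)}\le\Lambda$ for all $k$. Put*
$$\lambda=7\sqrt{\Lambda/d},\qquad p=r\log(en/r)+\log K .$$
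*There are sign matrices $B_0,B_1,\dots,B_K$ such that, for every $k$, the effective weight $\widehat U_k=\lambda(B_k-B_0)+\lambda^2B_kAB_0$ satisfies*
$$\|(\widehat U_k-U_k)A\|_{(r,r)}\le C\varepsilon(p),\qquad \|\widehat U_k-U_k\|_{(r)}\le C\varepsilon(p+m).$$

The first bound controls the action on sparse errors, and the second controls the response to noise. Because $B_0$ is shared, the weights occupy one bit per original weight plus one additional sign matrix.

The proof is in Appendix B. The construction uses no training data and has two stages, coupled through an $m\times m$ Gaussian matrix $\Gamma$.

**Stage I: mixing the residual.** We choose $B_0$ so that $AB_0$ is a noisy, filtered copy of $\Gamma$. Independent rounding would produce noise that grows with $n/m$. We instead project each column of $\Gamma$ onto a polytope, in the spirit of Rothvoss [11], and round with the Gram–Schmidt walk [12]. The columns of $A$ are augmented by coordinate vectors, as in [13].

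**Stage II: undoing the mixing.** We choose $B_k$ as the signs of a dithered linear image of $\Gamma^\top$. Inverting a scalar correlation function beforehand, as in Krivine's rounding [14], gives $\mathbb E\widehat U_k=U_k$ exactly.

Random mixing before quantization is familiar from incoherence processing [15], where it is a separate transform. Here a one-bit layer of (1) performs the mixing, and $A$ and $y$ are left as they are.

The main bound of Theorem 1 cannot be improved in general.

**Proposition 2.** *There are absolute constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $n\ge m^2$ and $1\le r\le m/\log n$. Then there exist $A$ and $U$ with $\|A^\top\|_{(r)},\|U\|_{(r)}\le4$ and $d\ge m/2$ such that every effective weight (2), for every $\lambda$, satisfies*
$$\|(\widehat U-U)A\|_{(r,r)}\ge c\sqrt{r\log(n)/m}.$$

The proof is in Appendix C.

## 4 Convergence Guarantees

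We say that a real weight $U$ *contracts at order $R$ with factor $\rho$* if
$$\|A^\top\|_{(R)}\le\Lambda,\qquad \|U\|_{(R)}\le\Lambda,\qquad \|I-UA\|_{(R,R)}\le\rho<1. \tag{3}$$
Theorem 1 is useful when $d$ is large. The next lemma shows that this holds automatically whenever a contracting real weight exists.

**Lemma 1.** *If (3) holds with $2\le R\le n$, then $d\ge c(1-\rho)^2R\log(en/R)$.*

**Theorem 2.** *Fix $\Lambda\ge1$ and $0\le\rho<\alpha<1$. There are $c,C>0$, depending only on these three numbers, with the following property. Suppose that (3) holds with $R\le n$, and let $1\le s\le cR$. Then there are sign matrices $B_0,B_1$ such that, for any $D,\sigma\ge0$ and suitable thresholds, the network (1) with weights*
$$-\lambda B_0,\ \lambda B_1,\ -\lambda B_0,\ \lambda B_1,\ \dots,\qquad \lambda=7\sqrt{\Lambda/d},$$
*satisfies*
$$\|x_{2t}-x^*\|\le\alpha^tD+C\,\frac md\,\sigma\qquad(t\ge0)$$
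*for all $s$-sparse $x^*$ with $\|x^*\|\le D$ and all $\nu$ with $\|\nu\|\le\sigma$. This holds for both soft and hard thresholding.*

Both results are proved in Appendix D, where the thresholds are given explicitly.

Recall that the restricted isometry constant $\delta_{2R}$ is the least $\delta$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $2R$-sparse $v$. If $\delta_{2R}\le\rho<1$, then (3) holds with $U=A^\top$ and $\Lambda=\sqrt2$.

**Corollary 1.** *Let $\rho<\alpha<1$ and $s\le c(\rho,\alpha)R$. For every matrix with $\delta_{2R}\le\rho$, there is a one-bit network with only two distinct weight matrices such that $\|x_{2t}-x^*\|\le\alpha^t$ for all $x^*\in\Sigma_s$ and all $t$.*

Matrices with $\delta_{2R}\le1/2$ exist for $m=O(R\log(en/R))$. Thus $m=O(s\log(en/s))$ measurements suffice, which is the optimal order for stable sparse recovery [16]. The guarantee is uniform over supports and signals, so it bounds the test error under every distribution on $\Sigma_s$.

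• **Block structure.** For the sensing matrices $I_u\otimes A$ of [1], use the weights $-\lambda I_u\otimes B_0$ and $\lambda I_u\otimes B_1$. The blocks decouple, and Theorem 2 applies to each. The weights occupy $2mn$ bits for every $u$ and every depth.

• **General priors.** Let $\mathcal K\subset\mathbb R^n$ be a closed set containing $0$ and at least one other point. Let $\mathcal T$ be the set of normalized differences $(x-x')/\|x-x'\|$ of distinct points of $\mathcal K$.

**Theorem 3.** *Suppose that $\mathcal T\subset2\operatorname{conv}\mathcal N$, where $\mathcal N$ is a subset of the unit ball with $|\mathcal N|\le e^p$ and $p\ge1$. Suppose that $\|Au\|,\|U^\top u\|\le\Lambda$ for all $u\in\mathcal N\cup\{e_1,\dots,e_n\}$, and let $\rho=\sup_{u,v\in\mathcal T}u^\top(I-UA)v$. Let the activations in (1) alternate between the identity and a nearest-point projection onto $\mathcal K$. Then there is a one-bit network with two alternating weight matrices such that, for all $x^*\in\mathcal K$,*
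$$\|x_{2t}-x^*\|\le\Big(2\rho+C\sqrt{\log(2mn)}\;\varepsilon(p)\Big)^t\|x^*\| .$$

The usual bound for the real weight $U$ has the factor $2\rho$. Binarization therefore costs little once $d\gg p\log(2mn)$. For $n_1\times n_2$ matrices of rank at most $r$, one may take $p=O(r(n_1+n_2))$ [17]. The proof is in Appendix E.

## 5 Towards Varying Sensing Matrices

So far the weights have depended on $A$. The case of a varying sensing matrix is raised in [1], and Ada-LISTA [18] addresses it with real weights by giving the network access to $A^\top$. The network (1) never applies $A^\top$. Nevertheless, the bilinear term in (2) can produce it, because $\mathbb E[BAB]=A^\top$ for a uniformly random sign matrix $B$. Random directions have also been used for adjoint-free least squares [19].

For $\kappa\ge1$, let $\mathcal A(s,\kappa)$ be the set of $m\times n$ matrices with $\|A\|\le1$ such that
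$$\|v\|/\kappa\le\|v_{S^c}\|_1-\|v_S\|_1+\kappa\|Av\|\qquad\text{for all }v\in\mathbb R^n,\ |S|\le s. \tag{4}$$
The null space property of order $s$ states that $\|v_S\|_1<\|v_{S^c}\|_1$ for all nonzero $v\in\ker A$ and all $|S|\le s$. It is equivalent to recovery of all $s$-sparse vectors by $\ell_1$ minimization [16]. By compactness of the sphere, a matrix with $\|A\|\le 1$ has this property if and only if it lies in $\mathcal A(s,\kappa)$ for some $\kappa$.

**Theorem 4.** *Let $J$ be the power of two with $mn\le J<2mn$. There is a $2J$-periodic sequence of sign matrices, depending only on $m$ and $n$, with the following property. For every $\kappa\ge1$ there are a global scale and soft thresholds such that*
$$\|x_{2Jt}-x^*\|\le\Big(1-\frac1{64\kappa^8m^2n^2}\Big)^t$$
*simultaneously for all $s$, all $A\in\mathcal A(s,\kappa)$, all $x^*\in\Sigma_s$ and all $t\geq0$.*

This network is much slower than that of Theorem 2, but it loses nothing in sparsity relative to $\ell_1$ minimization. The proof is in Appendix F. Limitations are discussed in Appendix G.

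## References

[1] A. Eamaz, F. Yeganegi, M. Soltanalian. Physics-inspired binary neural networks: interpretable compression with theoretical guarantees. arXiv:2502.01908.

[2] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.

[3] X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. NeurIPS, 2018.

[4] B. Xin et al. Maximal sparsity with deep networks? arXiv:1605.01636.

[5] W. Ou, P. Schenkel, H. Bölcskei. Three quantization regimes for ReLU networks. Preprint, 2024.

[6] M. Soltanalian. When can depth replace precision? A resource theory of quantized neural computation. arXiv:2607.23390.

[7] V. Boža, V. Macko. Addition is almost all you need: compressing large language models with double binary factorization. arXiv:2505.11076.

[8] N. M. Gürel et al. Compressive sensing using iterative hard thresholding with low precision data representation. arXiv:1802.04907.

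[9] E. Lybrand, R. Saab. A greedy algorithm for quantizing neural networks. arXiv:2010.15979.

[10] J. Chee et al. DiscQuant: a quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417.

[11] T. Rothvoss. Constructive discrepancy minimization for convex sets. SIAM J. Comput., 2017.

[12] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018. arXiv:1708.01079.

[13] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. J. Amer. Statist. Assoc., 2024.

[14] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Adv. Math., 1979.

[15] J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. NeurIPS, 2023.

[16] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

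[17] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.

[18] A. Aberdam, A. Golts, M. Elad. Ada-LISTA: learned solvers adaptive to varying models. IEEE Trans. Pattern Anal. Mach. Intell., 2022.

[19] D. Lorenz, F. Schneppe, L. Tondji. Linearly convergent adjoint free solution of least squares problems by random descent. Inverse Problems, 2023.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

[22] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

[23] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc., 1967.

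[24] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[25] L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim., 2013.

## Appendix A: Probabilistic Tools

A random vector $\zeta$ is *$\tau$-subgaussian* if $\mathbb Ee^{a^\top\zeta}\le e^{\tau^2\|a\|^2/2}$ for all $a$. It is then centered, and $\|a^\top\zeta\|_{L^p}\le C\tau\sqrt p\,\|a\|$. Below, $g$ is a standard Gaussian vector, $p\ge2$, and all constants are absolute.

**(T1) Gaussian concentration [20, 21].** An odd 1-Lipschitz map of $g$ is 1-subgaussian. For an integrable, locally Lipschitz scalar function $\phi$,
$$\|\phi(g)-\mathbb E\phi(g)\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla\phi(g)\|\,\big\|_{L^p}.$$

**(T2) Quadratic forms [22].** If $\zeta$ is $\tau$-subgaussian and $0\preceq M\preceq I$, then
$$\big\|\,\|M^{1/2}\zeta\|\,\big\|_{L^p}\le C\tau\big(\sqrt{\operatorname{tr}M}+\sqrt p\big).$$

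**(T3) Šidák's inequality [23].** For any vectors $v_i$, we have $\Pr(|v_i^\top g|\le t\text{ for all }i)\ge\prod_i\Pr(|v_i^\top g|\le t)$.

**(T4) Transportation [24].** For a closed set $P$, we have $\mathbb E\operatorname{dist}(g,P)^2\le2\log(1/\Pr(g\in P))$. This is Talagrand's inequality applied to the Gaussian measure conditioned on $P$.

**(T5) Gram–Schmidt walk [12].** Given vectors $w_1,\dots,w_n$ of norm at most one and $f\in[-1,1]^n$, one can sample $b\in\{-1,1\}^n$ in polynomial time so that $\sum_i(b_i-f_i)w_i$ is $\sqrt{40}$-subgaussian.

**(T6) Sudakov's inequality [21].** If a finite set $T$ is $\beta$-separated, then $\mathbb E\max_{w\in T}g^\top w\ge c\beta\sqrt{\log|T|}$.

## Appendix B: Proof of Theorem 1

### B.1 Stage I

Define
$$V=A^\top(I+AA^\top)^{-1},\qquad M=AV .$$
The singular value decomposition of $A$ gives
$$0\preceq M\preceq I,\quad \operatorname{tr}M=d,\quad \|V\|\le\tfrac12,\quad A^\top=V+A^\top M,\quad V^\top V+M^2=M. \tag{5}$$
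In particular, $\|V\|_F^2\le d$ and $\|M\|_F^2\le d$.

Let $\pi$ be the Euclidean projection onto the symmetric convex set
$$P=\{g\in\mathbb R^m:\|Vg\|_\infty\le4\}.$$
The map $\pi$ is odd and 1-Lipschitz.

**Lemma 2.** *For a standard Gaussian $g\in\mathbb R^m$, we have $\mathbb E\|g-\pi(g)\|^2\le d/4$.*

*Proof.* The rows $v_i$ of $V$ have norm at most $1/2$. By (T3) and Chebyshev's inequality,
$$\Pr(g\in P)\ge\prod_i\big(1-\|v_i\|^2/16\big)\ge e^{-\|V\|_F^2/8}\ge e^{-d/8}.$$
Now apply (T4). ∎

Let $\Gamma$ be an $m\times m$ standard Gaussian matrix, and let $\pi(\Gamma)$ be obtained by projecting each column. Put
$$F_0=\tfrac14V\pi(\Gamma)\in[-1,1]^{n\times m},\qquad\text{so that}\qquad AF_0=\tfrac14M\pi(\Gamma).$$
Given $\Gamma$, round the columns of $F_0$ independently by (T5), using the vectors $w_i=(e_i,Ae_i)/(\sqrt2\Lambda)$. These have norm at most one because $\|Ae_i\|\le\Lambda$. Call the resulting sign matrix $B_0$, and put $N_0=B_0-F_0$.

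Let $\|v\|\le1$. By conditional independence of the columns, the vector $(N_0v,AN_0v)$ is $C$-subgaussian given $\Gamma$. For any $q\in\mathbb R^m$, (5) gives
$$q^\top AN_0v=(Vq)^\top N_0v+(Mq)^\top AN_0v,\qquad \|Vq\|^2+\|Mq\|^2=\|M^{1/2}q\|^2 .$$
Hence, given $\Gamma$,
$$u^\top N_0v\text{ is }C\|u\|\text{-subgaussian},\qquad q^\top AN_0v\text{ is }C\|M^{1/2}q\|\text{-subgaussian}. \tag{6}$$
The second estimate is what removes the dependence on $\|A\|$.

### B.2 Concentration of the Effective Weight

For an odd Lipschitz map $f:\mathbb R^m\to\mathbb R^n$, let $F$ denote the $n\times m$ matrix whose $l$-th column is $f$ applied to the $l$-th *row* of $\Gamma$.

**Lemma 3.** *Let $G=F+N$. Suppose that, given $\Gamma$, the matrix $N$ is independent of $B_0$ and has independent centered entries bounded by $2$ in magnitude. For $\lambda>0$, put $X=\lambda(G-B_0)+\lambda^2GAB_0$. Then*
$$\mathbb EX=\tfrac14\lambda^2\,\mathbb E[FM\pi(\Gamma)].$$
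*If $\|u\|,\|v\|\le1$ and $u^\top f$ is 1-Lipschitz, then for all $p\ge2$,*
$$\|u^\top(X-\mathbb EX)v\|_{L^p}\le C\lambda\sqrt p+C\lambda^2\big(\sqrt{pd}+p\big).$$

*Proof.* The matrices $F$ and $F_0$ are odd functions of $\Gamma$, so $\mathbb EG=\mathbb EB_0=0$. Conditional independence gives $\mathbb E[GAB_0]=\mathbb E[FAF_0]$. This proves the formula for the mean.

Put
$$\bar q=F^\top u,\qquad q=G^\top u,\qquad \zeta=\tfrac14\pi(\Gamma)v .$$
Both $\bar q$ and $\zeta$ are odd 1-Lipschitz functions of $\Gamma$ in the Frobenius norm, so they are 1-subgaussian by (T1). Hoeffding's lemma, applied given $\Gamma$, then shows that $q=\bar q+N^\top u$ is $\sqrt5$-subgaussian. By (T2),
$$\|M^{1/2}\bar q\|,\ \|M^{1/2}q\|,\ \|M^{1/2}\zeta\|\quad\text{have $L^p$ norm at most }C(\sqrt d+\sqrt p). \tag{7}$$
The same holds with $M$ in place of $M^{1/2}$.

The linear part of $u^\top Xv$ is $\lambda(q^\top v-u^\top V\zeta-u^\top N_0v)$. Each of the three terms in parentheses is $C$-subgaussian, so this part has $L^p$ norm at most $C\lambda\sqrt p$.

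For the bilinear part, use $AF_0v=M\zeta$ to write
$$u^\top GAB_0v=\bar q^\top M\zeta+u^\top NM\zeta+q^\top AN_0v .$$

- The first term is a function of $\Gamma$ whose gradient has norm at most $\|M\zeta\|+\|M\bar q\|$ almost everywhere.
- Given $\Gamma$, the second term is $2\|M\zeta\|$-subgaussian by Hoeffding's lemma.
- Given $\Gamma$ and $N$, the third term is $C\|M^{1/2}q\|$-subgaussian by (6).

By (T1) and (7), each term deviates from its mean by at most $C\sqrt p(\sqrt d+\sqrt p)$ in $L^p$. Multiplying by $\lambda^2$ completes the proof. ∎

### B.3 Stage II

**Lemma 4.** *Let $\|U\|_{(r)}\le\Lambda$ and $\lambda=7\sqrt{\Lambda/d}$. There is an odd Lipschitz map $f:\mathbb R^m\to[-1,1]^n$ such that $\frac14\lambda^2\mathbb E[FM\pi(\Gamma)]=U$ and $u^\top f$ is 1-Lipschitz for all $u\in\Sigma_r$.*

*Proof.* **The correlation function.** For independent standard Gaussians $g,g'\in\mathbb R^m$ and $|z|\le1/2$, define
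$$h(z)=\mathbb E\big\langle\operatorname{sign}\big(zg+\sqrt{1-z^2}\,g'\big),\,M\pi(g)\big\rangle .$$
Expand $\operatorname{sign}=\sum_{j\text{ odd}}\beta_j\psi_j$ in orthonormal Hermite polynomials. Here $\beta_1=\sqrt{2/\pi}$ and $\sum_j\beta_j^2=1$. Averaging over $g'$ multiplies $\psi_j$ by $z^j$, so
$$h(z)=\sum_{j\text{ odd}}\beta_j\gamma_jz^j,\qquad \gamma_j=\mathbb E\langle\psi_j(g),M\pi(g)\rangle,$$
where $\psi_j$ acts entrywise.

We have $\mathbb E\langle\psi_j(g),Mg\rangle=d\,\mathbf 1_{j=1}$ and $\mathbb E\|M\psi_j(g)\|^2=\|M\|_F^2\le d$. By Lemma 2 and Cauchy–Schwarz,
$$|\gamma_j-d\,\mathbf 1_{j=1}|\le d/2. \tag{8}$$
Therefore $a:=\beta_1\gamma_1\ge0.39\,d$. Another application of Cauchy–Schwarz gives
$$|h(z)-az|\le\frac d2\sqrt{1-\beta_1^2}\,\frac{|z|^3}{\sqrt{1-z^4}}\le0.32\,d\,|z|^3\le a|z|^3. \tag{9}$$

**Inverting $h$.** Put $T=4U/(\lambda^2a)$. Since $\lambda^2a\ge16\Lambda$, we have $\|T\|_{(r)}\le1/4$. In particular, every row of $T$ has norm at most $1/4$.

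For $0\le t\le1/4$, (9) gives $h(2t)\ge a(2t-8t^3)\ge at$. As $h$ is odd and continuous, we can choose $Z_{ij}$ between $0$ and $2T_{ij}$ with
$$h(Z_{ij})=aT_{ij}.$$
By (9), $|Z_{ij}-T_{ij}|\le8|T_{ij}|^3$. Thus $Z=T+T\circ Y$ with $|Y_{ij}|\le8T_{ij}^2$, and every row of $Y$ has $\ell_1$ norm at most $1/2$.

For a uniformly random $\eta\in\{-1,1\}^m$,
$$T\circ Y=\mathbb E\big[\operatorname{diag}(Y\eta)\,T\operatorname{diag}(\eta)\big],\qquad \|Y\eta\|_\infty\le\tfrac12 .$$
Diagonal matrices preserve sparsity, so $\|T\circ Y\|_{(r)}\le\frac12\|T\|_{(r)}$. Hence $\|Z\|_{(r)}\le3/8$.

**The map $f$.** Let $z_i$ be the $i$-th row of $Z$. With $\xi$ a standard Gaussian scalar, define
$$f_i(g)=\mathbb E_\xi\operatorname{sign}\Big(z_i^\top g+\sqrt{1-\|z_i\|^2}\,\xi\Big)=\phi_i(z_i^\top g).$$
Each $\phi_i$ is odd, and $|\phi_i'|\le\beta_1/\sqrt{1-9/64}<1$. For $u\in\Sigma_r$, the gradient of $u^\top f$ is $Z^\top u'$, where $u'_i=u_i\phi_i'(z_i^\top g)$. Since $u'\in\Sigma_r$, this gradient has norm at most $3/8$.

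It remains to compute the mean. Row $i$ of $F$ is the conditional expectation, given $\Gamma$, of the sign of
$$\Gamma z_i+\sqrt{1-\|z_i\|^2}\,g'.$$
For each $j$, this vector is the sum of $Z_{ij}\Gamma e_j$ and a Gaussian vector that is independent of $\Gamma e_j$ and has covariance $(1-Z_{ij}^2)I$. Therefore
$$\mathbb E[FM\pi(\Gamma)]_{ij}=h(Z_{ij})=4U_{ij}/\lambda^2 .\qquad∎$$

### B.4 Completion of the Proof

For each $k$, let $F_k$ be the matrix given by Lemma 4 for $U_k$. Given $\Gamma$, draw the entries of $B_k$ as independent signs with mean $F_k$, independently of $B_0$. Lemma 3 applies with $G=B_k$. Since $\lambda^2=49\Lambda/d$, it gives
$$\|u^\top(\widehat U_k-U_k)v\|_{L^t}\le C\varepsilon(t)\|v\|\qquad(u\in\Sigma_r,\ v\in\mathbb R^m,\ t\ge2).$$
By Markov's inequality, with a larger $C$,
$$\Pr\big(|u^\top(\widehat U_k-U_k)v|>C\varepsilon(t)\|v\|\big)\le e^{-t}. \tag{10}$$

Take a $1/2$-net of the unit ball of each $r$-dimensional coordinate subspace. Their union $\mathcal N\subset\Sigma_r$ satisfies
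$$\Sigma_r\subset2\operatorname{conv}\mathcal N,\qquad |\mathcal N|\le\binom nr5^r\le e^{3r\log(en/r)}.$$
Likewise, the unit ball of $\mathbb R^m$ has a subset $\mathcal N'$ of at most $5^m$ points and is contained in $2\operatorname{conv}\mathcal N'$.

For every $k$, apply (10) to $\mathcal N\times A\mathcal N$ with $t=8p$, and to $\mathcal N\times\mathcal N'$ with $t=8(p+m)$. Vectors in $A\mathcal N$ have norm at most $\Lambda$. The total failure probability is at most $2e^{-2p}<1$. By bilinearity, passing from the nets to the full sets costs a factor of four. This proves Theorem 1. ∎

## Appendix C: Proof of Proposition 2

Let $A$ and $U$ have independent $N(0,1/m)$ entries. We show that three properties hold with probability tending to one as $m\to\infty$, uniformly in $n$ and $r$.

**Normalization.** There are at most $n^r\le e^m$ supports. A fixed $m\times r$ submatrix has norm greater than $4$ with probability at most $e^{-2m}$, by the standard bounds on Gaussian singular values [16]. Hence $\|A^\top\|_{(r)},\|U\|_{(r)}\le4$. The same bounds give $AA^\top\succeq I$, because $n\ge m^2$. Thus $d\ge m/2$.

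**Every direction correlates with many columns.** Fix a unit vector $w\in\mathbb R^m$. For large $n$, the events
$$|\langle Ae_i,w\rangle|\ge\tfrac12\sqrt{\log(n)/m}$$
are independent, and each has probability at least $n^{-1/5}$. By Chernoff's bound, at least $n^{4/5}/2\ge r$ of them occur, except with probability $\exp(-n^{4/5}/8)$.

A $1/m$-net of the sphere has at most $(3m)^m\le\exp(\sqrt n\log(3n))$ points, so a union bound covers the net. Moving to the nearest net point changes each inner product by at most $4/m$. Therefore
$$\|A^\top w\|_{(r)}\ge\tfrac14\sqrt{r\log(n)/m}\;\|w\|\qquad\text{for all }w\in\mathbb R^m. \tag{11}$$

**The matrix $U$ is far from every effective weight.** Given $A$, every matrix (2) lies in one of at most $4^{mn}$ subspaces of dimension at most two. For a fixed such subspace $L$, the variable $m\operatorname{dist}_F(U,L)^2$ is chi-square with $k\ge mn/2$ degrees of freedom. For $t<1$ we have $\Pr(\chi_k^2\le tk)\le(et)^{k/2}$. With $t=8^{-4}/e$, this is at most $8^{-mn}$. By a union bound, $\|\widehat U-U\|_F^2\ge tn/2$ for every effective weight $\widehat U$.

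Consequently, some row $w$ of $\widehat U-U$ has norm at least $\sqrt{t/2}$. Since $\|(\widehat U-U)A\|_{(r,r)}\ge\|A^\top w\|_{(r)}$, the claim follows from (11). ∎

## Appendix D: Convergence Analysis for Soft and Hard Thresholding

### D.1 Proof of Lemma 1

For $R$-sparse $v$, (3) gives
$$(1-\rho)\|v\|^2\le v^\top UAv\le\Lambda\|v\|\|Av\| .$$
Let $\ell=\lfloor R/2\rfloor$. The set $\Sigma_\ell$ has a $1/2$-separated subset of log-cardinality at least $c\,\ell\log(en/\ell)$. For $n\le16\ell$ this follows from a volume comparison in one coordinate subspace, and otherwise from the standard packing of supports [16, Chapter 10].

The image of this subset under $A$ is $(1-\rho)/(2\Lambda)$-separated. By (T6),
$$\mathbb E\sup_{v\in\Sigma_\ell}g^\top Av\ge c(1-\rho)\sqrt{R\log(en/R)} .$$
On the other hand, for $v\in\Sigma_\ell$, (5) gives
$$g^\top Av=(Vg)^\top v+(Mg)^\top Av\le\|Vg\|+\Lambda\|Mg\| .$$
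The right side has mean at most $(1+\Lambda)\sqrt d$. Comparing the two bounds proves the lemma. ∎

### D.2 Proof of Theorem 2

We use decreasing thresholds and allow a bounded number of false positives, as in homotopy methods [25].

**Lemma 5.** *Let $b,s\ge1$ be integers with $r=(b+1)s\le n$. Let $x^*$ be supported on $S$, with $|S|\le s$. Suppose that $\|w\|_{(r)}\le\Delta$, and put $\theta=\Delta/\sqrt{bs}$. Then $x^+=\mathcal H_\theta(x^*+w)$ has at most $bs$ nonzero entries outside $S$, and*
$$\|x^+-x^*\|\le(1+b^{-1/2})\Delta .$$

*Proof.* If $bs$ entries of $w$ exceeded $\theta$ in magnitude, we would have $\|w\|_{(r)}>\Delta$. This proves the first claim, and shows that $x^+-x^*$ is $r$-sparse.

Both activations satisfy $|\mathcal H_\theta(z)|\le|z|$ and $|\mathcal H_\theta(z)-z|\le\theta$. Hence $|x_i^+-x_i^*|\le|w_i|+\theta\mathbf 1_{i\in S}$. Taking norms on the support of $x^+-x^*$ gives $\|x^+-x^*\|\le\Delta+\theta\sqrt s$. ∎

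Constants may now depend on $\Lambda,\rho,\alpha$. Put $\rho'=(\rho+\alpha)/2$, choose an integer $b\geq1$ with $(1+b^{-1/2})\rho'\le\alpha$, and let $r=(b+1)s$ and $p=r\log(en/r)$. If $s/R$ is small enough, then $r\le R$, and Lemma 1 gives
$$\frac pd\le C\,\frac{r\log(en/r)}{R\log(en/R)}\le C\,\frac rR\log\frac{eR}r .$$
The right side tends to zero with $s/R$. So for $s\le cR$ we have $p\le d\le m$, and Theorem 1 with $K=1$ yields an effective weight satisfying
$$\|I-\widehat UA\|_{(r,r)}\le\rho',\qquad \|\widehat U\|_{(r)}\le C_1m/d .$$

Set $D_0=D$, and define
$$\Delta_t=\rho'D_t+C_1\frac md\sigma,\qquad D_{t+1}=(1+b^{-1/2})\Delta_t,\qquad \theta_{2t+1}=0,\qquad \theta_{2t+2}=\frac{\Delta_t}{\sqrt{bs}} .$$
We claim that $x_{2t}-x^*$ is $r$-sparse and has norm at most $D_t$. This is true for $t=0$. If it is true for $t$, then by (2),
$$x_{2t+2}=\mathcal H_{\theta_{2t+2}}(x^*+w),\qquad w=(I-\widehat UA)(x_{2t}-x^*)+\widehat U\nu,$$
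and $\|w\|_{(r)}\le\Delta_t$. Lemma 5 gives the claim for $t+1$.

Finally, $D_{t+1}\le\alpha D_t+2C_1m\sigma/d$. Summing the geometric series proves Theorem 2. ∎

## Appendix E: Proof of Theorem 3

Construct $B_0$ as in Appendix B.1, which uses only $\|Ae_i\|\le\Lambda$. With $\gamma_1\ge d/2$ as in (8), put
$$\tau=\Lambda\sqrt{2\log(8mn)},\qquad f(g)=Ug/\tau,\qquad \lambda^2=4\tau/\gamma_1\le8\tau/d .$$
Then $F=U\Gamma^\top/\tau$, and $u^\top f$ is 1-Lipschitz for every $u\in\mathcal N$. The columns of $\Gamma$ are independent, so $\mathbb E[\Gamma^\top M\pi(\Gamma)]=\gamma_1I$. The mean in Lemma 3 is therefore $U$.

Let $\widetilde F$ be $F$ clipped entrywise to $[-1,1]$. Given $\Gamma$, draw $B_1$ as independent signs with mean $\widetilde F$, independently of $B_0$. Apply Lemma 3 with $N=B_1-\widetilde F$ and moment order $8p$. Markov's inequality, a union bound over $\mathcal N\times\mathcal N$, and bilinearity show that, with probability at least $1/2$,
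$$\sup_{u,v\in\mathcal T}|u^\top(X-U)Av|\le C\tau\varepsilon(p).$$
The entries of $F$ are centered Gaussians of variance at most $\Lambda^2/\tau^2$. Hence $F=\widetilde F$ with probability at least $3/4$, and in that case $X$ is the effective weight $\widehat U$ of $(B_0,B_1)$. Fix an outcome in both events.

Write $v_t=x_{2t}-x^*$ and $w=(I-\widehat UA)v_t$. The point $x_{2t+2}$ is a nearest point of $\mathcal K$ to $x^*+w$, so $\|v_{t+1}-w\|\le\|w\|$. Expanding the square gives
$$\|v_{t+1}\|^2\le2v_{t+1}^\top(I-\widehat UA)v_t\le2\big(\rho+C\tau\varepsilon(p)\big)\|v_{t+1}\|\|v_t\| .$$
Iterating proves the theorem. ∎

## Appendix F: Proof of Theorem 4

**The weights.** Take $mn$ columns of a Hadamard matrix of order $J$, and reshape the $j$-th row of the result into a sign matrix $B_j$. Orthogonality of the columns gives
$$\frac1J\sum_{j=1}^J(B_j)_{ik}(B_j)_{i'k'}=\mathbf 1_{i=i',\,k=k'}.$$
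Hence $J^{-1}\sum_jB_jAB_j=A^\top$ for every $A$. Put
$$\eta=\frac1{16\kappa^4m^2n^2},\qquad \omega=\frac\eta{\kappa^4},\qquad \lambda=\sqrt{\eta/J}.$$
One period has the weights $-\lambda B_1,\lambda B_1,\dots,-\lambda B_J,\lambda B_J$. In period $t=0,1,\dots$, all thresholds are zero except the last, which is $\kappa\omega(1-\omega/4)^t$.

The network is homogeneous under joint scaling of the state, the signal and the thresholds. It therefore suffices to show that one period with final threshold $\kappa\omega$ takes any error $v=x-x^*$ with $\|v\|\le1$ to an error $v^+=x^+-x^*$ with $\|v^+\|\le1-\omega/4$, for any $s$-sparse $x^*$.

**One period is nearly a gradient step.** The $j$-th pair of layers multiplies the error by $I-\lambda^2(B_jA)^2$. We have
$$\sum_j\lambda^2(B_jA)^2=\eta A^\top A,\qquad \sum_j\|\lambda^2(B_jA)^2\|\le\eta mn\le1 .$$
So the product of these $J$ matrices differs in norm from $I-\eta A^\top A$ by at most
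$$e^{\eta mn}-1-\eta mn\le(\eta mn)^2=\omega/16 .$$
Soft thresholding is the proximal map of the $\ell_1$ norm. Therefore
$$v^+=v-\eta A^\top Av+\xi-\kappa\omega\zeta,\qquad \|\xi\|\le\omega/16,$$
where $\zeta$ is a subgradient of $\|\cdot\|_1$ at $x^+$. In particular, $\|v^+-v\|\le3\eta\sqrt n$, and hence $\eta\|v^+-v\|\le3\omega/16$.

**Contraction.** Let $S$ be the support of $x^*$. By (4),
$$\langle v^+,\zeta\rangle\ge\|x^+\|_1-\|x^*\|_1\ge\|v^+_{S^c}\|_1-\|v_S^+\|_1\ge\|v^+\|/\kappa-\kappa\|Av^+\| .$$
Also, $\langle Av^+,Av\rangle\ge\|Av^+\|^2-\|v^+\|\|v^+-v\|$. Combining these estimates,
$$\begin{aligned}
\|v^+\|^2-\|v\|^2&\le2\langle v^+,v^+-v\rangle\\
&\le-2\eta\|Av^+\|^2+2\kappa^2\omega\|Av^+\|+\tfrac12\omega\|v^+\|-2\omega\|v^+\|\\
&\le\tfrac12\omega-\tfrac32\omega\|v^+\| .
\end{aligned}$$
The last step maximizes the quadratic in $\|Av^+\|$ and uses $\eta=\kappa^4\omega$.

Thus $z=\|v^+\|$ satisfies $z^2+\frac32\omega z\le1+\frac12\omega$. The left side is increasing for $z\ge0$. At $z=1-\omega/4$ it equals $1+\omega-\frac5{16}\omega^2$, which exceeds $1+\frac12\omega$. Hence $\|v^+\|\le1-\omega/4$. Since $\omega/4=1/(64\kappa^8m^2n^2)$, the theorem follows. ∎

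## Appendix G: Limitations and Future Work

The weights here are constructed. We do not prove that quantization-aware training finds them, and we report no experiments. As in [1], only the weights are binary, while the sensing matrix, states and thresholds remain real. The constants have not been optimized.

Theorem 2 loses a constant factor in sparsity, and its noise bound contains the factor $m/d$, which is at most $2$ when $AA^\top\succeq I$. Theorem 4 has no loss in sparsity but needs polynomial depth. It is open whether constant depth overhead is possible with no loss in sparsity.

Finally, Proposition 1 rules out replacing each real layer by a single one-bit layer. It does not rule out networks with dense states throughout whose total depth overhead is smaller than two.
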